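# Complexity of Ruling Out Majority Cycles during Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Part way through eliciting preferences, we may be sure that a Condorcet winner will exist without knowing who it will be. We study the complexity of recognizing this situation. For an odd number $n$ of unweighted agents who have declared arbitrary partial orders over $m$ candidates, we give an $O(nm^2)$ algorithm.

We then ask how large a majority cycle can still become. When the declared preferences are interval orders, we prove that any three or more possible Condorcet winners are either ranked by a single dictating agent or, in some completion, all lie on one cycle. This holds for every monotone pairwise rule without ties, and in that generality it fails for arbitrary partial orders.

We use this result to decide whether the top cycle can have more than $k$ candidates, assuming odd total weight. For weak orders, the problem is polynomial even with weights. For unweighted interval orders, it is polynomial for each fixed $k$ and NP-complete when $k$ is part of the input. For arbitrary unweighted partial orders, it is polynomial when $k\le 3$.

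Finally, we show that parity matters. With an even number of unweighted agents, it is coNP-complete to decide whether an unbeaten candidate is guaranteed.

## 1 Introduction

A group of agents often chooses between plans by a series of pairwise majority votes. If one plan beats all the others, the order of these votes is irrelevant. If none does, we have Condorcet's paradox, and whoever sets the agenda can influence the result. An elicitor therefore has reason to ask whether the paradox can still occur. Once it cannot, the agents need not agree on an agenda, or on which Condorcet consistent rule to use.

Walsh [15] studied when elicitation can stop. He gave polynomial tests for whether one particular candidate must be the Condorcet winner, and for whether no candidate can be. All other profiles are classed as undetermined. This class contains two quite different situations. Suppose two agents have cast opposite votes and a third has said nothing. Any candidate may win, but there is sure to be a Condorcet winner. If all three agents have said nothing, there may be none.

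We first show how to tell these situations apart. The obvious approach is to guess an opponent for each candidate and then try to arrange all these defeats at once. Transitivity makes the defeats interfere with each other, and when ties are allowed this makes the problem NP-complete. With an odd number of unweighted agents, however, it can be solved in linear time.

We then consider how severe the paradox can become, measured by the number of candidates among whom the agenda setter can choose. Our main structural result is a strong form of Arrow's theorem for partly elicited preferences. For interval orders, which cover many common forms of elicitation, only a dictator can prevent a cycle through all of three or more possible Condorcet winners. This leads to polynomial algorithms, whose reach depends on the kind of question put to the agents.

## 2 Background

There are $n$ agents and $m$ candidates. An *incomplete profile* gives, for each agent $i$, a strict partial order $P_i$ of *declared* preferences, stored as a transitively closed matrix. A *completion* extends each $P_i$ to a total order. We consider two special classes of partial orders.

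**Weak orders:** the candidates are divided into ranked tiers, and nothing is declared within a tier. These arise when we elicit whole votes, top few choices, or ratings.

**Interval orders:** each candidate $x$ has a real interval $I_x$, and $x>y$ is declared iff $I_x$ lies wholly to the right of $I_y$. These arise when we elicit bounds on utilities, and they include the weak orders. A partial order is an interval order iff it has no four candidates related by just $a_1>b_1$ and $a_2>b_2$ [6].

Until Section 7, agents have positive integer weights $w_i$ with odd sum $2h-1$. We write $x\to y$, and say that $x$ *beats* $y$, if agents of total weight at least $h$ rank $x$ above $y$. These arcs form a tournament. A *Condorcet winner* beats every other candidate.

The *top cycle* is the set of candidates from which all others can be reached along arcs. It has one member if there is a Condorcet winner, and at least three otherwise. Its members are the candidates who win the cup rule under some agenda [10]. A tournament is *strong* if its top cycle contains every candidate. We use Camion's theorem in the following form [3]: a strongly connected digraph with at least one arc between every two vertices has a Hamiltonian cycle.

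Section 4 applies more generally. A *monotone pairwise rule* maps each complete profile to a tournament. Whether $x\to y$ depends only on the set of agents ranking $x$ above $y$, and enlarging this set never destroys the arc. Weighted majority is one such rule.

An arc is *possible* if it occurs in some completion, and *sure* if it occurs in all. A pair is *open* if both its arcs are possible. An agent *decides* an open pair if the outcome agrees with that agent's vote in every completion. Such an agent has left the pair undeclared. Two agents cannot decide the same pair, since they could disagree. A set of candidates is *open* if all its pairs are open, and an agent *dictates* it if they decide all its pairs.

We use three elementary facts.

- **(F1)** Any completion of the profile restricted to a set $Y$ extends to a completion on all candidates. Indeed, by transitivity, a cycle among an agent's old and new comparisons would shorten to a cycle within $Y$.
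- **(F2)** The arc $x\to y$ is possible iff it occurs with *full support*, that is, when every agent who has not declared $y>x$ ranks $x$ above $y$. Whether a pair is open, and who decides it, depends only on the declarations about that pair.
- **(F3)** A candidate $x$ is the Condorcet winner in some completion iff no candidate surely beats $x$ [9]. Each agent can place $x$ below only those candidates declared above $x$.

By (F3), the possible Condorcet winners form an open set.

## 3 Elicitation

We introduce two decision problems.

**Definition 1 (PARADOX POSSIBLE).**

**Input:** an incomplete profile.

**Output:** true iff some completion has no Condorcet winner.

**Definition 2 (LARGE TOP CYCLE).**

**Input:** an incomplete profile and an integer $k\ge1$.

**Output:** true iff some completion has a top cycle with more than $k$ candidates.

Both are in NP. The first is the case $k=1$, or equivalently $k=2$, of the second.

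We cannot solve them by orienting the open pairs freely. For instance, an agent who has declared only $a>b$ can support $b\to c$ or $c\to a$, but not both. The next section shows that such conflicts have limited power when all pairs are open.

## 4 Cycles and dictators

Our argument continues the elicitation one comparison at a time. A *step* for a partial order $P$ is an undeclared pair $(a,b)$ such that $P\cup\{a>b\}$ is already transitive. Two incomparable candidates are *twins* if they have the same candidates above them and the same candidates below them.

**Lemma 1.** *Let $P$ be a partial order that is not total.*

1. *$P$ has a step. If $c$ and $d$ are twins, then $(c,d)$ and $(d,c)$ are both steps.*
2. *If $P$ is an interval order, some candidate $b$ has steps $(a,b)$ and $(b,c)$, each of which yields an interval order. Here $a=c$ is allowed. Any candidate with a twin can serve as $b$.*

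*Proof.* For the first part, choose an incomparable pair $(a,b)$ minimizing the number of candidates above $a$ plus the number below $b$. Any $a'>a$ is above $b$, since otherwise $(a',b)$ would be a better choice. Similarly, anything below $b$ is below $a$. Thus $(a,b)$ is a step. Twins satisfy these two conditions in either order.

For the second part, take intervals with distinct endpoints. Suppose $I_b$ contains another interval. Move its right endpoint leftwards until it first passes a left endpoint. This adds exactly one comparison $a>b$. Moving its left endpoint rightwards instead, until it first passes a right endpoint, adds exactly one comparison $b>c$.

It remains to arrange such a containment. If $b$ has a twin $d$, replace $I_b$ by a slight enlargement of $I_d$. In general, among the intervals that meet another, let $I_d$ have the leftmost right endpoint, and let $I_b$ meet it. No other right endpoint lies in $I_d$. We can therefore shrink $I_d$ towards its right endpoint, without changing $P$, until it lies inside $I_b$. ∎

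We now give the main structural result. Part (a) can also be deduced from earlier work on strategy-proofness, as we explain in Section 8.

**Theorem 1.** *Fix a monotone pairwise rule and an incomplete profile. Let $Y$ be an open set of at least three candidates that no agent dictates.*

*(a) In some completion, the tournament on $Y$ has a top cycle of size at least 3.*

*(b) If all declared orders are interval orders, then in some completion the tournament on $Y$ is strong, and so has a cycle through all of $Y$.*

*(c) If the rule is weighted majority and $|Y|\ge4$, then in some completion the tournament on $Y$ has a top cycle of size at least 4.*

*Proof.* By (F1), we may discard the candidates outside $Y$. We prove the parts in turn. For each, take a counterexample with the fewest candidates and, subject to this, the fewest undeclared comparisons. In part (b), we only count steps that yield an interval order. Three claims are common to all parts.

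**Claim 1.** *If $(a,b)$ is a step for agent $i$, then $a\to b$ whenever $i$ ranks $a$ above $b$.*

Add $a>b$ to $P_i$. By (F2), the arc $a\to b$ remains possible and all other pairs remain open. If the arc is now sure, we are done. Otherwise $Y$ is still open, so by minimality some agent $j$ dictates it in the new profile.

In the original profile, $j$ has then declared nothing and decides every pair other than $\{a,b\}$. Since $j$ is not a dictator there, some completion has $y\to x$ although $j$ ranks $x$ above $y$, where $\{x,y\}=\{a,b\}$. Change $j$'s vote to put $x$ first and $y$ last. The tournament now follows this vote, except for an arc from last to first. It is strong, a contradiction.

**Claim 2.** *$|Y|\ge4$.*

Suppose $|Y|=3$. All partial orders on $Y$ are then interval orders. An agent who had declared nothing would have all six steps, and would be a dictator by Claim 1. So each agent with an incomplete order is of one of two kinds:

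- They have one undeclared pair, which is a step in both directions.
- They have declared only some $a>b$, and their steps are exactly $(a,c)$ and $(c,b)$.

By Claim 1, two different agents cannot have opposite steps on the same pair. Hence each pair has a direction that is a step for every agent who has left it undeclared. These directions form a tournament $T$. Let $Z=T$ if $T$ is a cycle. Otherwise, obtain $Z$ by reversing the arc from the first candidate of $T$ to the last. In both cases, $Z$ is a cycle containing every directed path of length two in $T$.

An agent of the first kind can follow $Z$ on their undeclared pair. An agent of the second kind follows $Z$ on both undeclared pairs by voting $a>c>b$. Every arc of $Z$ then has full support, so $Z$ occurs. This is a contradiction.

**Claim 3.** *If $Y\setminus\{b\}$ is dictated, there is a candidate $c$ who has a twin in some agent's order and for whom $Y\setminus\{c\}$ is not dictated.*

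Let $j$ dictate $Y\setminus\{b\}$. Every comparison in $P_j$ involves $b$, so by transitivity $b$ is on the same side of all of them. Among the three or more other candidates, two are both comparable to $b$ or both incomparable to $b$. These two, $c$ and $d$, are twins.

Suppose $Y\setminus\{c\}$ and $Y\setminus\{d\}$ are both dictated. Each shares a pair with $Y\setminus\{b\}$, so its dictator is $j$. Every pair omits one of $b,c,d$. Hence $j$ dictates $Y$, a contradiction. One of the twins therefore satisfies the claim.

Call $b$ *low* if some agent has a step $(a,b)$, and *high* if some agent has a step $(b,c)$. If $b$ is low, every completion on $Y\setminus\{b\}$ extends to one in which $b$ is beaten. To see this, add the step, which changes nothing on $Y\setminus\{b\}$, and apply (F1) and Claim 1. Likewise, if $b$ is high, every such completion extends to one in which $b$ beats someone.

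**Part (a).** Some order is incomplete, since $Y$ is open. By Lemma 1 and Claim 3, there is a low candidate $b$ with $Y\setminus\{b\}$ not dictated. By minimality, some completion on $Y\setminus\{b\}$ has a top cycle of size at least 3. Extend it so that $b$ is beaten. The members of this top cycle now reach all of $Y$, a contradiction.

**Part (b).** By Lemma 1 and Claim 3, there is a candidate $b$, both low and high, with $Y\setminus\{b\}$ not dictated. By minimality, some completion on $Y\setminus\{b\}$ is strong. It has one extension in which $b$ is beaten, and another in which $b$ beats someone.

The permitted positions for $b$ in each vote are consecutive. We can thus pass from the first extension to the second by moving $b$ one place in one vote at a time. Each move changes at most one arc. Since $b$ has at least three opponents, at some point it has both a win and a loss. The tournament on $Y$ is then strong, a contradiction.

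**Part (c).** If $|Y|\ge5$, argue as in part (a), with 4 in place of 3. So let $|Y|=4$. If some candidate is both low and high, Claim 3 and Lemma 1 let us choose one whose removal leaves a set that is not dictated. Part (a) gives a cycle on that set, and the argument of part (b) extends it to $Y$.

Hence no candidate is both low and high. By Lemma 1, no incomplete order is an interval order, so each consists of two disjoint comparisons. The order $a_1>b_1,\ a_2>b_2$ has steps $(a_1,b_2)$ and $(a_2,b_1)$. Its upper candidates are thus high and its lower candidates low. It follows that all incomplete orders have the same upper candidates, and are of two types:

$$\text{type 1: } a_1>b_1,\ a_2>b_2; \qquad\qquad \text{type 2: } a_1>b_2,\ a_2>b_1 .$$

We may assume that type 1 has at least the total weight of type 2. For an arc within $\{a_1,a_2\}$ or within $\{b_1,b_2\}$, say that a type *secures* the arc if it occurs when that type votes for it and the other type votes against it. If one type fails to secure an arc, the other secures its reverse. By weight, type 1 secures any arc that type 2 secures.

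Suppose one type votes $a'>b>a>b'$, where $a'>b$ and $a>b'$ are its declarations, and the other type votes $a>a'>b'>b$. The arcs $b\to a$ and $a'\to b'$ have full support. We get a cycle on $Y$ if the latter type secures $a\to a'$ and $b'\to b$. Each of the following therefore gives a contradiction:

1. Type 1 secures $a_1\to a_2$ and $b_2\to b_1$.
2. Type 1 secures $a_2\to a_1$ and $b_1\to b_2$.
3. Type 2 secures $a_1\to a_2$ and $b_1\to b_2$.

Type 1 secures at least one arc within $\{a_1,a_2\}$. Swapping both sets of subscripts if necessary, we may assume it secures $a_1\to a_2$. As (1) fails, type 2 secures $b_1\to b_2$, and hence so does type 1. As (2) fails, type 2 secures $a_1\to a_2$. But then (3) holds. ∎

For general monotone pairwise rules, the restriction in part (b) is needed. The single pattern that interval orders forbid already gives a counterexample.

**Example 1.** Take one agent of each type above. Let agent 1 decide $\{a_1,a_2\}$, $\{a_1,b_2\}$ and $\{a_2,b_1\}$, and let agent 2 decide the other three pairs. The four candidates form an open set with no dictator. A strong tournament would need an arc from some $b_i$ to some $a_j$.

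Suppose agent 1 creates such an arc. By symmetry, their vote is $a_2>b_2>a_1>b_1$. Then $a_2$ beats everyone unless agent 2 votes $a_1>b_2>a_2>b_1$, in which case $b_2$ beats everyone. Suppose instead that only agent 2 creates such an arc. By symmetry, their vote is $a_1>b_2>a_2>b_1$, and $b_1$ loses to everyone. So no completion is strong.

## 5 Condorcet winner

We return to majority voting. Let $F(x,y)$ be the weight of the agents who have declared $x>y$. The arc $x\to y$ is sure iff $F(x,y)\ge h$. Agent $j$ decides an open pair $\{x,y\}$ iff $j$ has left it undeclared and

$$\min\{F(x,y),F(y,x)\}+w_j\ge h .$$

We can therefore find all sure arcs, and test whether an open set has a dictator, with $O(nm^2)$ arithmetic operations.

### 5.1 Unweighted votes

**Theorem 2.** *For an odd number of unweighted agents with arbitrary partial orders, PARADOX POSSIBLE can be decided in $O(nm^2)$ time.*

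*Proof.* Compute the set $W$ of possible Condorcet winners using (F3). We must decide whether all members of $W$ can be beaten in the same completion. If $W$ is empty, the answer is true. If $W=\{x\}$, it is true iff some arc into $x$ is possible.

Suppose $|W|\ge3$. If $W$ has no dictator, the answer is true by Theorem 1(a). If $j$ dictates $W$, only $j$'s favourite in $W$ can be unbeaten. The answer is then true iff, for some $x\in W$ and $z\notin W$, we can have $z\to x$ while $j$ ranks $x$ first in $W$. Subject to this last condition, $j$ can rank $z$ above $x$ iff $P_j$ places no member of $W$ above $z$. Necessity is clear, and sufficiency is (F1) applied to $W\cup\{z\}$. Every other agent can rank $z$ above $x$ unless they have declared otherwise. We can thus test each choice of $x$ and $z$ by counting, after marking once the candidates that $P_j$ places below a member of $W$.

Finally, suppose $W=\{a,b\}$. We try each pair of arcs $y\to a$ and $z\to b$. The numbers of potential supporters that these arcs can spare are

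$$s=n-F(a,y)-h \qquad\text{and}\qquad t=n-F(b,z)-h .$$

Call an agent *torn* if they can support either arc but not both. An agent who can support either is torn iff $a\ge z$ and $b\ge y$ in their partial order, since these are the conditions for the two new comparisons to close a cycle. Each torn agent must be given up by one of the arcs, and we may choose which. All other agents give what support they can. Hence both arcs can occur iff $s,t\ge0$ and at most $s+t$ agents are torn. There are $O(m^2)$ pairs of arcs, and each takes $O(n)$ time. ∎

### 5.2 Weighted votes

With weights, the complexity depends on how we elicit preferences. All the difficulty lies in profiles with exactly two possible Condorcet winners.

**Theorem 3.** *For weighted votes with odd total weight, PARADOX POSSIBLE is polynomial if the declared orders are weak orders, or if the number of possible Condorcet winners is not two. In general it is NP-complete, even with three candidates.*

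*Proof.* The proof of Theorem 2 used unit weights only when $|W|=2$. In that case, we may ignore the choice $(y,z)=(b,a)$, as opposite arcs cannot both occur. If an agent with a weak order is torn, then $a,b,y,z$ lie in one tier, which forces $a=z$ and $b=y$. So for the remaining choices nobody is torn, and it is enough to check that each arc is possible.

Hardness follows from a construction in [15, Theorem 8] and [13, Theorem 5], which we recall. Given positive integers $k_i$ with sum $2K$, take votes $C>B>A$, $C>A>B$ and $B>C>A$ of weights $1$, $2K-1$ and $2K-1$. Add agents of weights $2k_i$ who have declared only $A>C$. Then $A\to C$ is sure, so a paradox occurs iff $C\to B$ and $B\to A$. Each of these arcs needs weight $2K$ from the added agents, all of whom are torn. This is possible iff the integers split into two parts of equal sum. ∎

## 6 Top cycle

We now ask how many candidates the agenda setter may be able to choose from.

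### 6.1 Weak orders

For weak orders, and so for the elicitation of whole votes, there is an exact answer. Let $H$ be the digraph of possible arcs. It has an arc between every two candidates, so exactly one of its strongly connected components, $Q$, has no incoming arc.

**Theorem 4.** *For weak orders and weighted votes with odd total weight, the largest top cycle in any completion has size 1 if $|Q|\le2$ or if $Q$ is open and dictated. Otherwise it has size $|Q|$. Hence LARGE TOP CYCLE is polynomial, even when $k$ is part of the input.*

*Proof.* Each member of $Q$ surely beats each candidate outside $Q$, so the top cycle always lies in $Q$. This gives the cases of size 1. Let $q=|Q|\ge3$. If $Q$ is open and not dictated, apply Theorem 1(b).

Suppose, then, that $Q$ contains a sure arc. We show that $H$ has a cycle through all of $Q$ that uses a sure arc. Take a Hamiltonian cycle $v_0,\ldots,v_{q-1}$ on $Q$, with subscripts modulo $q$. We may assume that all its consecutive pairs are open, so it can be traversed in either direction. Choose a sure arc whose ends are closest on this cycle, and relabel it as $v_0\to v_\ell$ with $2\le\ell\le q/2$. If $\ell\ge3$, all pairs at distance less than $\ell$ are open, and we can use

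$$v_0,\ v_\ell,\ v_1,\ldots,v_{\ell-1},\ v_{\ell+1},\ldots,v_{q-1}.$$

If $\ell=2$, consider any sure arc between $v_i$ and $v_{i+2}$. Swap $v_{i+1}$ and $v_{i+2}$ on the cycle, and traverse the result in the direction of this arc. This succeeds unless there is a sure arc between $v_{i+1}$ and $v_{i+3}$ pointing the opposite way round the cycle. If all these attempts fail, the arcs at distance two are all sure and alternate in direction. Then $q$ is even, and we can use

$$v_0,v_2,\ldots,v_{q-2},\ v_{q-1},v_{q-3},\ldots,v_1.$$

Delete a sure arc from the cycle we have found, leaving a path. Let every agent order the members of $Q$ within each tier according to this path. Every arc of the path has full support, so the whole cycle occurs. ∎

### 6.2 Interval and partial orders

**Theorem 5.** *For an odd number of unweighted agents, LARGE TOP CYCLE is polynomial for each fixed $k$ if the declared orders are interval orders. For arbitrary partial orders, it is polynomial for $k\le3$.*

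*Proof.* We may assume $k\ge2$. We first show how to test whether a constant number $t$ of given arcs can occur together. An agent can support a subset of these arcs iff adding it to their order creates no cycle. Taking the agents one at a time, we compute all attainable vectors of support by dynamic programming. There are at most $(n+1)^t$ such vectors.

Now consider the digraph of sure arcs. Choose one candidate from each strongly connected component with no incoming arc, and let $Y$ be the chosen set. Then $Y$ is open, and every candidate can be reached from $Y$ along sure arcs. In any completion, the top cycle of the tournament on $Y$ is therefore contained in the overall top cycle. There are three cases.

*Case 1: $|Y|\le k$.* The top cycle contains a member of $Y$. Its members reach every candidate, and anyone who reaches one of its members belongs to it. It thus has more than $k$ members iff every $r\in Y$ can be reached from $k$ other candidates. For each $r$, this is witnessed by a tree of $k$ arcs directed towards $r$. We enumerate these witnesses, which have at most $k^2$ arcs in total, and test each.

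*Case 2: $|Y|>k$ and $Y$ is not dictated.* The answer is true. For interval orders, this follows from Theorem 1(b). For arbitrary orders, it follows from Theorem 1(a) if $k=2$, and from Theorem 1(c) if $k=3$.

*Case 3: $|Y|>k$ and $j$ dictates $Y$.* For each $r\in Y$, form a profile by adding to $P_j$ that $r$ is first in $Y$, and closing transitively. Every completion completes one of these profiles. In the profile for $r$, the top cycle always contains $r$. We thus need only test each tree of $k$ arcs directed towards $r$. ∎

Unlike for weak orders, we cannot drop the bound on $k$ unless P = NP.

**Theorem 6.** *When $k$ is part of the input, LARGE TOP CYCLE is NP-complete, even for an odd number of unweighted agents with interval orders.*

*Proof.* We reduce from positive 1-in-3 satisfiability [7]. There are $r$ variables, each clause consists of three of them, and exactly one in each clause must be true.

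For each variable $v$, create agents $t_v$ and $f_v$. We divide these agents into groups in a sequence of rounds. In the first round, the groups are the pairs $\{t_v,f_v\}$. There is then a round for each clause $\{u,v,w\}$. Its groups are $\{t_u,t_v,t_w\}$, $\{f_u,f_v,f_w\}$, and the pairs for all other variables.

Each group in each round owns two consecutive *slots*, one early and one late. Their capacities are $(1,1)$ for a pair, $(1,2)$ for a triple of $t$ agents, and $(2,1)$ for a triple of $f$ agents. Number the slots $1,\ldots,T$, round by round, and let $c_p$ be the capacity of slot $p$. Each agent has two kinds of *windows*:

- the two slots of their group in any round;
- all slots from their late slot in one round to their early slot in the next, inclusive.

The candidates are $x_0,\ldots,x_T$. An agent declares $x_q>x_p$ iff $p<q$ and $\{p+1,\ldots,q\}$ contains one of their windows. The candidates declared below $x_q$ form an initial segment $x_0,\ldots,x_{g(q)}$, where $g(q)=-1$ if there are none. The intervals $[g(q)+\frac12,\,q]$ represent this order.

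An agent *uses* slot $p$ if they rank $x_p$ above $x_{p-1}$. By transitivity, they must use a slot in each of their windows. Conversely, any set of slots meeting all their windows can be exactly the set they use. They cut the sequence $x_0,\ldots,x_T$ at those slots, rank later pieces above earlier ones, and prefer smaller subscripts within each piece.

We next add complete votes. Following McGarvey [12], the two votes $x>y>R$ and $R^{\mathrm{rev}}>x>y$, where $R$ lists the other candidates, raise the margin of $x$ over $y$ by 2 and change no other margin. Starting from one vote, we can thus build an odd, polynomial number of votes with these margins:

- $2r+1$ for $x_q$ over $x_p$ whenever $q\ge p+2$;
- $2c_p-2r+1$ for $x_{p-1}$ over $x_p$.

The arcs $x_q\to x_p$ with $q\ge p+2$ are then sure, and $x_{p-1}\to x_p$ occurs iff at most $c_p$ of the $2r$ agents use slot $p$. This is the only arc that can leave $\{x_0,\ldots,x_{p-1}\}$, and $x_T\to x_0$ is sure. So the tournament is strong iff no capacity is exceeded. We set $k=T$.

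Suppose no capacity is exceeded. The two slots of a group have total capacity equal to its size, and form a window for each member. Hence each agent uses exactly one of their group's slots in each round, and no others. By the second kind of window, an agent who is early in one round is early in the next. Exactly $r$ agents are early in every round, so the set of early agents never changes. Make $v$ true iff $t_v$ is early. Each clause then has exactly one true variable.

Conversely, take such an assignment. Let $t_v$ always be early and $f_v$ always late if $v$ is true, and the reverse if $v$ is false. This meets every window and respects every capacity. ∎

## 7 Ties

An odd number of agents is often assumed for convenience. Here the assumption changes the complexity. With an even number of agents, say that $x$ beats $y$ if a strict majority ranks $x$ above $y$. A *weak Condorcet winner* is a candidate whom nobody beats. With an odd number of agents this is the same as a Condorcet winner, so Theorem 2 decides whether one is guaranteed.

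**Theorem 7.** *For an even number of unweighted agents, deciding whether every completion has a weak Condorcet winner is coNP-complete, even for interval orders.*

*Proof.* A completion in which everyone is beaten witnesses a negative answer. We reduce satisfiability to the existence of such a completion. The candidates are the variables, the clauses, and one more candidate $d$.

For each of the two literals $\ell$ of each variable $v$, create an agent who has ranked all candidates except $v$. The clauses containing $\ell$ come first, then $d$, then the rest. The agent has declared $v$ above the rest, and nothing else about $v$. Since the order is total apart from $v$, it is an interval order. Its *default* completion places $v$ immediately above $d$.

Add the reverse of each default vote. Add also two votes, as in the proof of Theorem 6, that give the first clause a margin of 2 over $d$. The number of agents is even, and $d$ is surely beaten. Under the defaults, all other pairs are tied.

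The agent for $\ell$ can depart from the default in two ways. Moving $v$ up makes it beat each clause it passes. Moving $v$ down makes $d$ beat $v$. No agent's move can cancel either effect, and no other defeats can arise. Everyone is therefore beaten iff each clause is passed by some agent and each variable is moved down by at least one of its two agents.

If this happens, the literals whose agents move up are consistent and satisfy every clause. Conversely, given a satisfying assignment, let the agents for true literals move their variable to the top, and let the others move it down. ∎

## 8 Related work

Conitzer and Sandholm [4] studied the complexity of vote elicitation. Walsh [15] separated the elicitation of whole votes from that of individual preferences, and his test for a fixed Condorcet winner prompted our question. Konczak and Lang [9] showed that possible and necessary Condorcet winners are polynomial to compute. Pini et al. [13] and Lang et al. [10] considered weighted votes and uncertain agendas. Xia and Conitzer [16] proved that possible and necessary winners of the cup rule are hard to compute even without weights. These problems concern whether a particular candidate wins. In ours, the winner may change from one completion to another. Aziz et al. [2] studied partial tournaments, in which the missing arcs are not tied together by transitive votes.

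Khare and Storcken [8] studied strategy-proof rules when each agent's vote must extend a given partial order. Alcalde-Unzu and Vorsatz [1] extended the Gibbard–Satterthwaite theorem to such domains: a strategy-proof rule with at least three outcomes is dictatorial on its range. Electing the Condorcet winner is strategy-proof on any domain where one always exists, so their theorem implies Theorem 1(a). That argument rules out a guaranteed Condorcet winner, but does not give the larger cycles in parts (b) and (c), on which Theorems 4 and 5 depend.

Livson and Prokopenko [11, Theorem 4.3.2] proved that a non-dictatorial rule satisfying unanimity and independence of irrelevant alternatives produces a cycle through all alternatives on some profile. They allow indifference and do not assume monotonicity, but they require an unrestricted domain, which corresponds to nothing having been elicited. Theorem 1(b) gives a cycle through all candidates after each agent has declared their own interval order, and does not assume unanimity. Example 1 shows that this does not extend to all partial orders.

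Our steps are the critical pairs of dimension theory [14], up to orientation. Doignon and Falmagne [5] studied how to move within families such as the interval orders one comparison at a time.

## 9 Conclusions

We have asked when partly elicited preferences already exclude Condorcet's paradox. For an odd number of unweighted agents, this can be decided in linear time. With weights of odd sum, it is hard only when exactly two possible Condorcet winners remain. With an even number of unweighted agents, deciding whether an unbeaten candidate is guaranteed is coNP-complete.

We have also shown that, for interval orders, three or more possible Condorcet winners are either dictated or can all be placed on one cycle. For odd total weight, this determines the largest possible top cycle when agents declare weak orders. For unweighted interval orders, it gives a polynomial test for any fixed bound, whilst the problem with an arbitrary bound is NP-complete.

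One question remains open. Theorem 1(c) shows that majority voting has no counterexample on four candidates like Example 1. We do not know whether Theorem 1(b) holds for majority voting with arbitrary partial orders. If it does, Theorem 5 extends to arbitrary partial orders for every fixed $k$.
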